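# Procedural Control Knowledge without Nondeterministic Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Son, Baral, Tran and McIlraith write procedural control knowledge in a fragment of GOLOG that has choice, while loops and non-recursive procedures, but no nondeterministic iteration. We determine what this omission costs over finite domains, when no fluents or actions may be added. Call a step *idle* if it leaves the state unchanged. On trajectories without idle steps, iteration is redundant: a ground program of size n over m fluents has an iteration-free translation of size O(mn²). For ground programs without procedures the worst-case size is n^{Θ(log n)}, where n now includes the domain; the lower bound uses nondeterministic actions. With idle steps allowed, we characterize the expressible sets of trajectories in terms of star height one and show that removability of iteration is decidable. It follows that every temporal constraint can be written as a program once the number of idle steps at the end of a trajectory is bounded.

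## 1. Introduction and Motivation

Control knowledge tells a planner which trajectories deserve attention. Son et al. [2006] add three kinds of it to an answer set planner: temporal constraints, procedural programs, and constructs from hierarchical task networks (HTNs). Their procedural language follows GOLOG [Levesque et al. 1997], except that procedures may not be recursive and the construct δ\*, which repeats δ any number of times, is absent. The only source of unbounded repetition is **while** φ **do** δ.

This looks like a serious restriction. The planner decides when δ\* stops, whereas the state of the world decides when a while loop stops. The usual simulation of δ\* keeps a flag and resets it nondeterministically. Control knowledge cannot do that: it is added to a fixed action theory, and it has no variables that can be reassigned. We therefore ask:

*Which sets of trajectories can this language describe, and what does it cost to write a program without iteration?*

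The answer depends on *idle* steps, such as closing a latch that is already closed. Our contributions are as follows.

1. In Section 3.2 we show that iteration is redundant on trajectories without idle steps. A fluent that is going to change anyway can serve as the flag. For ground programs the translation is polynomial. A second translation, with no polynomial bound, handles programs with variables uniformly for all problem instances.

2. In Section 3.3 we show that procedures are essential to the polynomial bound. For ground programs without them, size n^{O(log n)} suffices, and size n^{Ω(log n)} is necessary in some nondeterministic domains.

3. In Sections 4.1 and 4.2 we allow idle steps and characterize the sets defined by programs, with or without HTN constructs. A program can exercise arbitrary finite-state control across changes of state, but only control of star height one between them. We then compare temporal and procedural knowledge.

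4. In Section 4.3 we show that one can decide whether iteration can be removed from a given program with all of its traces preserved.

Appendix A contains the longer proofs, and Appendix B states the two published results that they use.

The closest earlier work concerns deterministic programs. Böhm and Jacopini [1966] turn flowcharts into while programs by adding variables. Kozen and Tseng [2008] show at the propositional level that the variables are needed, and ten Cate and Kappé [2025] show that no finite set of deterministic regular constructs removes the need. Kappé [2025] surveys this area. The language studied here lies between those while programs and full Kleene algebra with tests, since it has free choice but only guarded loops. Goncharov [2023] obtains iteration from a while loop whose guard is itself nondeterministic, which fluent formulae are not.

In planning, Baier et al. [2007] compile GOLOG-like programs into the action theory by adding fluents. Höller et al. [2014] classify HTN formalisms by the languages they generate.

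## 2. Preliminaries and Background

### 2.1 Domains and trajectories

Fix a finite domain description D in the action language 𝓑, with fluents f₁, …, f_m, where m ≥ 1. A *state* is an interpretation of the fluents that is closed under the static causal laws. If an action a is executable in s and has direct effects E(a,s), its successors are

Φ(a,s) = { s′ : s′ is a state and s′ = Cl(E(a,s) ∪ (s ∩ s′)) },

where Cl is closure under the static laws. Only the lower bound uses the form of Φ.

A *step* is a triple (s,a,s′) with s′ ∈ Φ(a,s). It is *idle* if s = s′, and I_s denotes the set of idle steps at s. A *trajectory* is a state followed by a sequence of consecutive steps. Two trajectories can be concatenated when the first ends where the second begins.

A trajectory is *idle-free* if it has no idle step. Every shortest trajectory to a goal is idle-free. The *idle tail* of a trajectory is its longest suffix of idle steps.

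### 2.2 Programs

A ground *program* is built from actions and fluent formulae, called *tests*, by sequence, choice, while loops and calls to non-recursive procedures. An *iterative program* may also use δ\*. The set Tr(δ) of *traces* is defined as follows.

- Tr(a) consists of the single steps with action a.
- Tr(φ) consists of the trajectories of length zero whose state satisfies φ.
- δ;δ′, δ | δ′ and δ\* denote concatenation, union and repetition (zero or more times).
- **while** φ **do** δ has the traces of (φ;δ)\*;¬φ.
- A call has the traces of the procedure body.

This agrees with Son et al. They require each pass through a loop to have positive length, but passes of length zero can always be deleted. Their conditionals and ground choices of arguments (**pick**) abbreviate choices and tests.

We write **null** and **fail** for the true and false tests, and identify a state with the conjunction of its literals. The *size* of a program is its number of symbols, with each procedure body counted once.

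A *general program* extends programs by the HTN construct (Σ,C). It runs the members of Σ one after another, in an order permitted by C. Further constraints in C may require a formula to hold just before a member, just after it, or throughout the interval between two members.

The program zero(δ) is obtained from δ by replacing actions by **fail**, while loops by their negated guards, and iterations by **null**. Its traces are the traces of δ of length zero.

### 2.3 Star height

A set of words has *star height at most one* if it is a finite union of products of letters and sets F\* with F finite [Eggan 1963]. Complementation is not allowed.

## 3. Removing Iteration from Procedural Knowledge

### 3.1 A loop that waits for a change

For a fluent literal l with complement ¬l, and programs ρ and η, put

back_l = **while** ¬l **do** ρ,

seek_l = back_l ; **while** l **do** ( (ρ ; back_l) | (η ; ¬l) ).

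Let seek(ρ,η) be the choice of seek_l over all 2m literals.

**Lemma 3.1.** *The traces of seek(ρ,η) are the trajectories βγ such that β ∈ Tr(ρ\*), γ ∈ Tr(η), and the first and last states of γ differ.*

*Proof.* Every trace of back_l ends with l true, so the second loop of seek_l makes at least one pass. A pass through ρ;back_l must be followed by another pass. A pass through η;¬l is the last one, and it changes the value of l. Thus every trace has the stated form.

Conversely, choose l true at the start of γ and false at its end. Write β as a product of traces of ρ, and cut it at the boundaries where l holds. The end of β is one of them. The part before the first cut is a trace of back_l, and each part between consecutive cuts is a trace of l;ρ;back_l. The final pass reads γ. ∎

The last repetition of ρ in a trace of ρ\* may end in the state where it began, so that Lemma 3.1 does not apply to it. If its final step is not idle, however, the state just before that step is different. We leave the loop there and perform the final step outside it.

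### 3.2 Programs with procedures

An *idle-free translation* of an iterative program δ is a program whose traces are exactly the idle-free traces of δ. In a domain without idle steps it has the same traces as δ.

**Theorem 3.2.** *Every ground iterative program of size n has an idle-free translation of size O(mn²). It is computable in polynomial time from the program and the list of fluents, without consulting the causal laws.*

*Proof.* See Appendix A.1. ∎

Domain knowledge is normally written once for all instances of a domain. Iteration can be removed at that level too.

**Theorem 3.3.** *Suppose that each argument of each fluent name ranges over a given set of constants. Every iterative program δ with variables has an iteration-free counterpart δ′ such that each ground instance of δ′ is an idle-free translation of the corresponding instance of δ. The text of δ′ depends on the problem instance only through the sets over which its variables range.*

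*Proof.* See Appendix A.2. ∎

### 3.3 Programs without procedures

Call a program *plain* if it is ground and has no procedures or HTN constructs.

**Theorem 3.4.**

(i) *Every plain iterative program of size n has a plain idle-free translation of size (mn)^{O(log n)}.*

(ii) *For every h ≥ 1 there are a consistent nondeterministic domain without idle steps and a plain iterative program, of total size 2^{O(h)}, such that every plain program with the same traces has at least 2^{h(h−1)} while loops.*

*Proof.* See Appendices A.3 and A.4. ∎

The worst-case size is therefore n^{Θ(log n)}, with n the combined size of program and domain. The lower bound counts only loops, so it holds however large the guards are.

## 4. The Expressive Power of Control Knowledge

We now allow idle steps. A set of trajectories is *definable* if it is the set of traces of a program.

### 4.1 Procedural and HTN-based knowledge

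**Definition 4.1.** A *block automaton* is a finite directed multigraph with some initial nodes, together with the following data.

- Each node v has a state s(v) and a finite *exit set* E(v) ⊆ I_{s(v)}\*.
- Each edge from v to v′ has a label Kt. Here K ⊆ I_{s(v)}\* has star height at most one, and t is a non-idle step from s(v) to s(v′).

It accepts the trajectories that start in the state of an initial node, follow a path from that node to some node v, and end with a word of E(v).

**Theorem 4.2.** *For a set L of trajectories of D, the following are equivalent.*

(i) *L is the set of traces of a general program.*

(ii) *L is the set of traces of a plain program.*

(iii) *L is accepted by a block automaton.*

*Proof.* See Appendix A.5. ∎

Call L *regular* if a finite automaton reading the first state and then the steps accepts it.

**Corollary 4.3.** *Every definable set is regular and has idle tails of bounded length. The converse holds if no state has two idle steps.*

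*Proof.* The first statement follows from (iii). For the second, take an automaton for L whose nodes record the current state and all lie on accepting paths. The idle paths between two nodes spell a regular set over at most one letter, which has star height at most one. The idle paths from a node to acceptance spell a finite set. These sets form a block automaton. ∎

In particular, if D has an idle step, then no general program admits all trajectories. With two idle steps at one state, bounded tails are no longer enough.

**Example 4.4.** In the suitcase domain of Son et al., let s be a state with both latches down and the key k₂ in hand. Both a = close(l₁) and b = close(l₂) are idle at s. The iterative program

s ; (b | a;b\*;a)\* ; open(l₂)

requires an even number of a's before the latch is opened. If its traces were definable, Theorem 4.2 would give the words with an even number of a's star height at most one.

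For large N, a product matching (bᴺa)²ᴺ matches some factor bᴺabᴺ within a single F\*. There is a boundary between words of F in each of the two runs of b's. The part between these boundaries contains one a and can be repeated, a contradiction.

### 4.2 Temporal knowledge

The temporal constraints of Son et al. are formulae of linear temporal logic over fluents. They are evaluated on the sequence of states, with the last state repeated forever. We fix the planning goal, so that their goal operator has constant truth values.

**Corollary 4.5.** *In every domain, for every temporal constraint ψ and every k ≥ 0, the trajectories that satisfy ψ and have idle tail of length at most k form a definable set.*

*Proof.* The truth values of the subformulae of ψ at a position are determined by the state there and their values at the next position. At the last position the state alone determines them. So ψ is recognized by an automaton whose nodes consist of a state and such truth values, and whose transitions ignore actions.

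The idle paths between two nodes with state s spell all the words over I_s whose length lies in some ultimately periodic set. This is a finite union of sets I_s^i (I_s^p)\*, so it has star height at most one. Restrict the exit sets to words of length at most k and apply Theorem 4.2. ∎

### 4.3 Deciding whether iteration is needed

**Theorem 4.6.** *Given a finite domain and a ground iterative program δ, it is decidable whether Tr(δ) is definable.*

*Proof.* See Appendix A.6. ∎

The problem includes that of deciding whether a regular language K has star height at most one, first solved by Hashiguchi [1982]. Make the letters idle at one state, let a step t leave that state, and ask whether Kt is definable.

## 5. Conclusion

In finite domains, omitting iteration from GOLOG-style knowledge costs expressive power only in the presence of idle steps. This contrasts with the deterministic results of Kozen and Tseng: once choice is available, guarded loops express every regular set of idle-free trajectories without auxiliary variables. Procedures add no expressive power, but for ground programs they reduce the worst-case cost of removing iteration from quasi-polynomial to polynomial.

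Two questions remain open. We do not know whether Theorem 3.4(ii) holds in deterministic domains. Also, Son et al. point out that several programs can be imposed on one planning problem, and we have not characterized the resulting intersections when idle steps are present.

## Appendix A - Proofs

For an action a, let a° be the choice of l;a;¬l over all literals l. Its traces are the non-idle steps with action a.

### Appendix A.1 - Proof of Theorem 3.2

Rewrite while loops using iteration. View the program as an acyclic graph of O(n) subexpressions, with sequence and choice binary and each call pointing to its procedure body. For each node e we construct, bottom up, a procedure e° that is an idle-free translation of e. We also make each zero(e) a procedure.

Tests are unchanged, actions were treated above, and the translation commutes with sequence and choice. It remains to translate ρ\*. We need two auxiliary constructions.

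First, for a program ξ, define procedures

ξ₀ = ξ,  ξ_i = (f_i ; ξ_{i−1} ; f_i) | (¬f_i ; ξ_{i−1} ; ¬f_i),

and put same(ξ) = ξ_m. Its traces are the traces of ξ that end in their first state. This adds O(m) symbols.

Second, we describe a trace of ρ up to its last action. There may be exponentially many combinations of tests after that action. If the trace returns to its first state, these tests can be made at the beginning instead. The device resembles the standard proof that context-free languages are closed under cyclic shift.

Put pre(ρ) = **null**. For a node d below ρ, let pre(d) be the choice of the following programs, one for each occurrence of d as a child of a node p at or below ρ.

| Parent p | Contribution to pre(d) |
|---|---|
| a choice | pre(p) |
| d′;d | pre(p) ; d′° |
| d;d′ | zero(d′) ; pre(p) |
| d\* | pre(p) ; p° |

These procedures are non-recursive, have total size O(n), and use only translations already constructed. Their traces are idle-free.

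**Lemma A.1.** *Let α begin and end in the same state s.*

(a) *If α = βγ with β ∈ Tr(pre(d)) and γ ∈ Tr(d), then α ∈ Tr(ρ).*

(b) *If α is an idle-free trace of ρ of positive length, then α = βt with β ∈ Tr(pre(a)) and t ∈ Tr(a), for some action node a.*

*Proof.* (a) We use induction downward from ρ, where the claim is trivial. In each row of the table we obtain a factorization of the same kind for p. In the first row γ ∈ Tr(p). In the second and fourth rows, the final factor of β followed by γ is a trace of p. In the third row, d′ has a trace of length zero at s. Since γ ends in s, we get γ ∈ Tr(p).

(b) Maintain a factorization α = βγ with β ∈ Tr(pre(p)) and γ a trace of p of positive length, starting at p = ρ. Descend to the child that executes the last step, and move whatever precedes that execution of the child from γ to β. If p = d;d′ and the child is d, then d′ is executed with length zero at s, so the third row applies. If p = d\*, discard final repetitions of length zero. The descent ends at an action node. ∎

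Let χ be the choice, over the action nodes a at or below ρ, of

seek(same(ρ°), pre(a)) ; a°.

Define

(ρ\*)° = ( **null** | seek(ρ°,ρ°) ) ; ( **null** | same(χ) ).

All traces of this program are idle-free, and those of the first factor belong to Tr(ρ\*). A trace of same(χ) starting at s consists of traces of ρ from s to s, followed by some βt from s to s with β ∈ Tr(pre(a)) and t ∈ Tr(a). By Lemma A.1(a), it too belongs to Tr(ρ\*).

Conversely, split an idle-free trace of ρ\* into traces of ρ of positive length. Cut it after the last of these whose first and last states differ, or at the start if there is none. By Lemma 3.1, the first factor reads the part before the cut.

The remaining repetitions, if any, all lead from one state s to itself. Write the last as βt by Lemma A.1(b). Since t is not idle, β ends in a state other than s. By Lemma 3.1, same(χ) reads the remainder.

Each of the O(n) iterations contributes O(mn) symbols. ∎

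### Appendix A.2 - Proof of Theorem 3.3

Expand all calls, rewrite while loops using iteration, and rename bound variables apart. A choice over all literals, as used in seek and a°, can be written as a choice over fluent names and signs, with **pick** selecting the arguments.

The traces of positive length of any ρ are those of a finite choice of terms **pick**(Y, η;a;τ). Here Y is a list of variables with their ranges, a is an action term, τ contains no action or iteration, and η has iteration depth at most that of ρ. This follows by induction on ρ.

- An action gives one term, and a test gives none.
- A choice collects the terms of its branches, and **pick** extends Y.
- For ρ₁;ρ₂, take the terms of ρ₁ with τ;zero(ρ₂) in place of τ, and those of ρ₂ with ρ₁;η in place of η.
- For ρ₁\*, take the terms of ρ₁ with ρ₁\*;η in place of η.

Now translate by induction on iteration depth, and within each depth on structure. Replace a by a°, and let (ρ\*)° be the choice of **null**, seek(ρ°,ρ°), and

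**pick**(Y, seek(ρ°,η°) ; a° ; τ)

for all terms of ρ. The other constructs are kept.

Every trace of (ρ\*)° is an idle-free trace of ρ\*. Conversely, consider the last repetition of positive length in an idle-free trace of ρ\*. If there is none, **null** applies. If its first and last states differ, seek(ρ°,ρ°) applies. Otherwise its final step starts in a state different from its first state, and one of the remaining alternatives applies. ∎

### Appendix A.3 - Proof of Theorem 3.4(i)

Call a program *moving* if each of its traces ends in a state different from its first. The next lemma adapts the construction of McNaughton and Yamada [1960].

**Lemma A.2.** *Let the edges of a finite directed multigraph be labelled by tests and moving plain programs. For nodes p, q and a set U of nodes, there is a plain program R_U(p,q) whose traces are those of the nonempty paths from p to q with all interior nodes in U.*

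*Proof.* For U = ∅, take the choice of the edges from p to q. Now let U = U′ ∪ {r} with r ∉ U′, and put ρ = R_{U′}(r,r). Put z_r = **null**, and z_v = zero(R_{U′}(v,r)) for v ∈ U′. Let σ be the choice of **null**, seek(ρ,ρ), and

seek(ρ, R_{U′}(r,v)) ; ξ ; z_{v′}

for all edges from v ∈ U′ to v′ ∈ U with a moving label ξ.

Clearly Tr(σ) ⊆ Tr(ρ\*). For the converse, consider the last repetition of positive length in a trace of ρ\*. The first two alternatives cover every case except that it leads from a state s to itself. In that case the last moving edge on its path ends in s, and so starts in another state. It is therefore not the first edge of the path, and its source lies in U′. By Lemma 3.1, the corresponding alternative reads the trace.

Thus Tr(σ) = Tr(ρ\*), and we can put

R_U(p,q) = R_{U′}(p,q) | ( R_{U′}(p,r) ; σ ; R_{U′}(r,q) ). ∎

The *control graph* of a plain iterative program has an entry with no incoming edge and an exit with no outgoing edge. It is built as follows.

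- An action or a test is a single edge.
- Sequence and choice are series and parallel composition.
- The loop **while** φ **do** δ has a new entry, *head* and exit. Edges labelled **null** lead to the head from the new entry and from the exit of δ. From the head, an edge φ leads to the entry of δ, and an edge ¬φ leads to the new exit.
- The graph of δ\* is the same, with **null** in place of φ and ¬φ.

The traces of the program are those of the paths from entry to exit. Replace each action a by a° and apply Lemma A.2 with U the set of all nodes. This gives a plain idle-free translation.

To bound its size we order the nodes using separators, as Gruber and Holzer [2008] do for regular expressions. The underlying undirected graph consists of series-parallel graphs joined at cut vertices, so it has treewidth at most two. By Theorem B.1, deleting at most three nodes from U leaves components U₁, …, U_j of size at most |U|/2.

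For the union of these components, the choice of the programs R_{U_i}(p,q) suffices, since the interior of a path is connected. This multiplies the maximum size by O(n). Restoring each deleted node by Lemma A.2 multiplies it by O(mn). The recursion has depth O(log n). ∎

### Appendix A.4 - Proof of Theorem 3.4(ii)

A *configuration* of a plain program is a pair of a control node and a state. In the *configuration graph*, an action edge performs a step, and a test edge keeps the state and requires the test to hold. A loop is *entered* when the edge from its head to its body is taken. Its *scope* consists of its head and the nodes of its body.

**Lemma A.3.** *Let C be a strongly connected subgraph of the configuration graph of a plain program, with at least one edge and with all its states in X. The loops entered in C form a nonempty connected subtree of the nesting forest. If W is its root, then C lies in the scope of W, and the guard of every other loop entered in C takes both truth values on X.*

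*Proof.* Take a closed walk through all edges of C, and the smallest subprogram whose graph contains it. This is not a single edge. It is not a sequence or a choice either, since no closed walk uses edges of both parts. So it is a loop W, and the walk stays in its scope, visits its head and enters it.

Suppose the walk enters another loop W′. On the way from the head of W it enters every loop between W and W′. On the way back it leaves W′. The guard of W′ is true on entering and false on leaving. ∎

**The domain.** Put t = 2^h and k = h(t+1). The fluents are f₁, …, f_k and g_{ij} = g_{ji} for i ≠ j. For each assignment to f_i, f_j, g_{ij} with g_{ij} = f_i ⊕ f_j, static laws say that any two of its three literals cause the third. The states then correspond to the 2^k assignments to the f_i.

For each letter x ∈ {a, ā, b, b̄} and each j ≤ k there is an always executable action x_j. Its only direct effect is to reverse f_j.

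We claim that Φ(x_j,s) consists of all states s′ that differ from s on f_j. Let s′ be such a state and let i ≠ j. Either f_i or g_{ij} has the same value in s and s′. So s ∩ s′ and the new value of f_j yield the value of every f_i in s′, and hence all of s′. They yield nothing else, because s′ is closed.

The domain is therefore consistent and has no idle steps. Any two distinct states are joined by a step with any prescribed letter.

**The program.** Let x abbreviate x₁ | … | x_k, and put

δ₀ = **null**,  δ_{i+1} = ( (a;δ_i;ā) | (b;δ_i;b̄) )\*.

The domain and δ_h have total size 2^{O(h)}. In the complete binary tree of height h, read a and b as descending to the left and right child, and ā and b̄ as returning from that child. The traces of δ_h are the trajectories whose letters spell a walk from the root to itself.

Take a plain program with these traces. Keep only the configurations that lie on a path from entry to exit. Each of them has a well-defined *position*, the tree node reached by any path to it from the entry. Indeed, fix a continuation to the exit. It spells a walk that ends at the root, and the start of a walk is determined by its letters and its end.

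For a tree node ν and a set X of states, a *(ν,X)-tour* is a trajectory within X whose letters spell a walk from ν to ν inside the subtree of ν. A subgraph *carries* (ν,X) if its states lie in X and it reads every (ν,X)-tour along some path starting at position ν. The next lemma uses an argument of McNaughton [1967].

**Lemma A.4.** *If H carries (ν,X), where ν is not a leaf and |X| ≥ 3, then so does some strongly connected component of H.*

*Proof.* Otherwise choose, for each of the N components, a tour that it does not read from position ν. Any two states of X, equal or not, are joined by a tour with letters aā through a third state. So the chosen tours can be joined into one tour α from some state to itself.

A path that reads αᴺ from position ν changes component at most N−1 times. Some copy of α is therefore read inside one component, a contradiction. ∎

Let w(C) be the number of loops entered in C.

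**Lemma A.5.** *Let C be strongly connected and carry (ν,X), where ν has height at least two and |X| ≥ 2^{t+3}. Then some strongly connected C′ ⊆ C carries a pair (ν′,X′), where ν′ is a child of ν, |X′| ≥ |X|/2^{t+1}, and w(C′) ≤ w(C)/t.*

*Proof.* In the tree of loops entered in C, repeatedly mark a deepest node whose remaining subtree has more than w(C)/t nodes, and discard that subtree. Fewer than t loops are marked, and every connected set of unmarked loops has at most w(C)/t members.

Choose X₁ ⊆ X with |X₁| ≥ |X|/2^t on which all marked guards are constant. The restriction of C to X₁ carries (ν,X₁). By Lemma A.4, so does one of its components C₁. Let W be the outermost loop entered in C₁. By Lemma A.3, all other loops entered in C₁ are unmarked.

For each s ∈ X₁, the configuration consisting of the head of W and s has at most one position. Hence there are a child ν′ of ν and a set X′ ⊆ X₁, with |X′| ≥ |X₁|/2, such that for no s ∈ X′ does this position lie in the subtree of ν′.

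Adding a step at each end turns any (ν′,X′)-tour into a (ν,X₁)-tour, which C₁ reads. While the original tour is being read, the states lie in X′ and the positions lie in the subtree of ν′. So the head of W is avoided.

It follows that C₁, restricted to X′ and with the head of W deleted, carries (ν′,X′). As |X′| ≥ 4, Lemma A.4 gives a component C′ that carries this pair. The loops entered in C′ are unmarked, and they are connected by Lemma A.3. Thus w(C′) ≤ w(C)/t. ∎

The whole graph carries the root of the binary tree with all 2^k states. Apply Lemma A.4 once and Lemma A.5 h−1 times, which is possible because k ≥ (h−1)(t+1)+2. The last subgraph has an edge, so it enters a loop. The program therefore has at least t^{h−1} = 2^{h(h−1)} loops. ∎

### Appendix A.5 - Proof of Theorem 4.2

**(i) ⇔ (ii).** Every plain program is a general program. Conversely, expand all calls and remove HTN constructs from the inside out. Replace (Σ,C) by the choice over all permitted orders, inserting tests for the conditions before and after members. If φ must hold between two members, test it after the first, and replace every action a by a;φ in the members between them.

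**(ii) ⇒ (iii).** Call an edge of the configuration graph *idle* if it is a test or an idle step. For configurations c and c′ with the same state s, let K(c,c′) ⊆ I_s\* be the set of words read along idle paths from c to c′.

Let C be a strongly connected component of the idle edges that contains an edge. By Lemma A.3 with X = {s}, exactly one loop W is entered in C. Every cycle enters a loop, so every cycle of C passes through the head of W. The paths between two given configurations of C therefore read a set A₀ ∪ A₁F\*A₂ with A₀, A₁, A₂ and F finite. An idle path visits each component at most once, so K(c,c′) has star height at most one.

Moreover, the guard of W is true at s, so no idle path from C leaves the scope of W. Hence idle paths to the exit meet no cycle, and K(c,(exit,s)) is finite.

Take the configurations as nodes, with those at the entry initial. Give c the exit set K(c,(exit,s)). For each non-idle edge t from c′ to c″, and each c with the same state as c′, add an edge from c to c″ labelled K(c,c′)t. This block automaton accepts L.

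**(iii) ⇒ (ii).** A step (s,a,s′) is defined by s;a;s′, so every finite set of trajectories is definable. Suppose that all traces of η lead from s to a state s′ ≠ s, and that F ⊆ I_s\* is finite. Then seek(F,η) defines F\*Tr(η), by Lemma 3.1.

Working from right to left through each product in K, we obtain a moving plain program for every edge label Kt. Lemma A.2 gives programs for the nonempty paths between any two nodes. Add the empty paths, test the initial states, and append the finite exit sets. ∎

### Appendix A.6 - Proof of Theorem 4.6

We follow Kirsten's [2005] reduction of star height to limitedness; see also Bojańczyk [2015]. The set L = Tr(δ) is effectively regular. Take a complete deterministic automaton for it, with state set Q, initial state q₀ and accepting set A.

An *N-parse* of a trajectory starting at s₀ is a factorization α₁…α_j of its steps, together with sets P₀, …, P_j ⊆ Q, such that:

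1. q₀·s₀ ∈ P₀, P_{i−1}·α_i ⊆ P_i for all i, and P_j ⊆ A;
2. each α_i is declared either a *move*, which is a single step, or a *turn*, which has between 1 and N steps, all idle, and satisfies P_{i−1} = P_i;
3. each maximal run of idle steps contains at most N moves, and the idle tail contains no turn.

Let L_N be the set of trajectories that have an N-parse. By condition 1, L_N ⊆ L.

**Lemma A.6.** *L is definable if and only if L = L_N for some N.*

*Proof.* The set L_N is accepted by a block automaton with nodes (s,P), initial when q₀·s ∈ P. Let F_P be the finite set of possible turns at s that map P into itself. The edge labels are the products

F_{P₀}\* t₁ F_{P₁}\* … t_j F_{P_j}\* t

with j ≤ N that respect condition 1. The exit set of (s,P) consists of the words over I_s of length at most N that map P into A. So each L_N is definable, by Theorem 4.2.

Conversely, take a block automaton for L. Using F\* = {ε} ∪ FF\*, write each K as a finite union of products t₁F₁\*…t_jF_j\*, where j ≥ 0 and each F_i is a finite, possibly empty, set of nonempty words. Replace each edge Kt by fresh paths labelled t₁, …, t_j, t, one per product, with the words of F_i as self-loops after t_i. Replace each exit word by a fresh path to an accepting node. The empty exit word makes its own node accepting.

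For each node v, let P(v) ⊆ Q be the set of states reached on the trajectories that lead from an initial node to v. If v is accepting, then P(v) ⊆ A. Choose N to bound all the numbers j and the lengths of all loop and exit words. Every accepting path, with the sets P(v) and with self-loops as turns, is then an N-parse. ∎

A finite automaton with two counters can guess a parse. It stores P_{i−1}, its image under the part of α_i read so far, and a bit recording whether a turn has occurred since the last non-idle step. Counter 0 is incremented by each step of a turn except the last, which resets it. Counter 1 is incremented by idle moves and reset by non-idle steps, and both operations reset counter 0. The automaton accepts between factors, when the stored set lies in A and the bit is off.

This automaton accepts exactly L, since every step may be declared a move. It is limited exactly when L = L_N for some N. Lemma A.6 and Theorem B.2 complete the proof. ∎

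## Appendix B - Separators and Limitedness

**Theorem B.1** [Robertson and Seymour 1986]. *A graph with N vertices and treewidth at most k has a set of at most k+1 vertices whose deletion leaves components with at most N/2 vertices each.*

Subgraphs inherit a bound on treewidth, and series-parallel graphs have treewidth at most two.

A *nested distance desert automaton* is a nondeterministic finite automaton with linearly ordered counters, initially zero. A transition may increment or reset a counter, and it then resets all lower counters. The automaton is *limited* if there is an N such that every accepted word has an accepting run on which no counter exceeds N.

**Theorem B.2** [Kirsten 2005]. *Limitedness of nested distance desert automata is decidable.*
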